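# A PHASE TRANSITION IN THE VALUE OF CORRESPONDENCES FOR POINT-SET MATCHING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson point-set on a flat torus of dimension $d\ge2$ is observed together with a deformed copy carrying Gaussian errors. The correspondence is hidden and there are no outliers. Let $\lambda$ be the mean number of points in a cube whose side is the noise level. We study how much of the Fisher information about the deformation, at the identity, survives as the number of points tends to infinity. Below a threshold $\lambda_c\ge(8\pi)^{-d/2}$ all of it survives, although a positive fraction of the points cannot be matched. For $d\ge3$ we prove that $\lambda_c$ is finite. Gradient deformations never lose information, whereas for $d\ge3$ divergence-free ones retain a fraction asymptotic to $\zeta(1+d/2)/(2(4\pi)^{d/2}\lambda)$ as $\lambda\to\infty$. Kernel correlation statistics approach this constant. For $d\ge3$ and large $\lambda$ we also show that the errors of a posterior matching form cycles of macroscopic size. In the plane, we prove loss of information only when $\lambda$ grows faster than the cubed logarithm of the side of the torus.

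## 1. Introduction.

Feature-based registration reduces two images to two point-sets and asks for the deformation carrying one to the other. If the correspondence were known, this would be a regression problem. Methods differ mainly in how they treat its absence. The iterative closest point method [4] guesses it. Robust point matching [7] replaces it by a nearly doubly stochastic matrix. Kernel correlation (KC) [23] sums a kernel over all pairs and never estimates it.

Chen and Gui [5] connected these approaches. Their alpha divergence model weights the kernel correlation by two correspondence matrices, and it tends to the Monge–Kantorovich (MK) problem as the kernel scale grows. They report that their model, robust point matching and KC are about equally accurate in experiments. This leaves two basic questions. How much accuracy does the unknown correspondence cost? When does the measure preserving constraint of the MK problem help?

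The statistical literature treats mainly two extreme regimes. When the noise is much smaller than the spacing of the points, almost all of the correspondence can be recovered [16], [25]. When the noise is fixed and the sample grows, one has the broken sample problem [8], whose Gaussian limit is described in [2], [14], [15]. Deformations which are gradients of convex functions are treated in [22].

The regime in between, with noise comparable to the spacing, was studied for particle tracking by message passing in [6]. Its posterior is analyzed in dimension one in [11]. See also [26] for the entropy of the correspondence and [27] for a comparison of labelled and unlabelled snapshots.

In this paper we work in the intermediate regime. Put about $N$ random points on the unit torus, let $\tau$ be the standard deviation of the noise, and let $N\to\infty$ with $\lambda=N\tau^d$ fixed. We compare the Fisher information of the two point-sets with that of the labelled pairs. This ratio limits the accuracy of every matching method. For the model of Section 2, the results are as follows.

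1. There is a threshold $\lambda_c\ge(8\pi)^{-d/2}$ below which the ratio tends to one for every deformation. For $d\ge3$ it is finite (Corollary 1). Only the divergence-free part of a deformation is ever affected.

2. The matching errors also change character. For $\lambda<(8\pi)^{-d/2}$, a matching drawn from the posterior differs from the true one along cycles with exponential tails. For $d\ge3$, two random points lie on the same cycle with limiting probability at least $\frac12-C\lambda^{-1/4}$ (Theorems 3.1 and 3.7).

3. For $\lambda<(8\pi)^{-d/2}$ and small translations, the MK matching returns, with high probability, exactly the estimate given by the true correspondence (Theorem 4.1). No KC statistic is efficient in this range (Theorem 4.2).

4. For $d\ge3$ and $\lambda\to\infty$, the ratio for divergence-free deformations is asymptotic to $c_d/\lambda$, where
$$c_d=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{p_1^2\,dp}{e^{|p|^2}-1}=\frac{\zeta(1+d/2)}{2(4\pi)^{d/2}}.\tag{1}$$
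KC statistics come arbitrarily close to this constant (Theorems 4.2 and 4.3).

Thus mass transport and kernel correlation, the two models joined in [5], are optimal in opposite regimes.

The main difficulty is an upper bound on the information that is uniform in $N$. The likelihood is a permanent, and rematching a few nearby points leaves their total displacement unchanged. We therefore rematch along loops which go around the torus.

Several ideas are borrowed. The loops are unpredictable paths in the sense of [3], built from several scales as in [13]. Peres and Sly [18] used such paths to hide a deleted point in a perturbed lattice, and Lemma 3.6 adapts their argument. See also [1], [12]. The sparse case uses the Bhattacharyya bound known from planted matchings with independent weights [10], [21]. The passage from unmatched points to long cycles is familiar from dimer models [20]. Finally, for a translation the lost information is the variance of a winding number, as in the formula of [19] for the superfluid density.

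Section 2 formulates the problem. Section 3 establishes the two phases, and Section 4 compares the matching methods. Three technical constructions are given in the appendices.

## 2. Background & problem formulation.

### 2.1. The model.

We take the noise level as the unit of length. Let $L$ be a large integer, $\mathbb T=(\mathbb R/L\mathbb Z)^d$ and $N=\lambda L^d$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$. Constants $C,c$ depend only on $d$ unless stated otherwise.

A *pair* is an element $z=(x,\xi)$ of $\mathbb T\times\mathbb R^d$. Its ends are $x$ and $y=x+\xi\in\mathbb T$. Let $\eta$ be a Poisson process of pairs with intensity $\lambda m$, where $m(dz)=dx\,\varphi(\xi)\,d\xi$. We observe only $\mathcal D(\eta)=(X,Y)$, the set of first ends and the set of second ends.

Let $u$ be a square integrable vector field on the unit torus. The deformation with parameter $\theta$ replaces $\xi$ by $\xi+\theta u(x/L)$. At $\theta=0$, the score of the labelled data is
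$$S_u=\sum_{z\in\eta}s_u(z),\qquad s_u(z)=u(x/L)\cdot\xi,\qquad ES_u^2=N\|u\|^2 .$$
The score of $\mathcal D$ is $E[S_u|\mathcal D]$ (see [24, Ch. 25]). Hence its Fisher information per point is
$$I_{L,\lambda}(u)=\frac1N E\big(E[S_u|\mathcal D]^2\big)=\max_{Q}\frac{E[QS_u]^2}{N\operatorname{Var}Q},\tag{2}$$
where $Q$ ranges over nonconstant square integrable functions of $\mathcal D$. We call the last quotient the *efficacy* of $Q$. Both $I_{L,\lambda}(u)$ and the loss
$$\|u\|^2-I_{L,\lambda}(u)=N^{-1}E\operatorname{Var}(S_u|\mathcal D)\tag{3}$$
are nonnegative quadratic forms bounded by $\|u\|^2$.

Given $\mathcal D$, each configuration of pairs with these ends has probability proportional to $\prod\varphi(\xi)$. Let $\eta'$ be a conditionally independent sample from this posterior. The pairs of $\eta$ and $\eta'$ form alternating cycles, which we call *error cycles*. For such a cycle $\Gamma$, let $|\Gamma|$ be the number of points of $X$ on it. Let $\ell(\Gamma)$ be the sum of $|\xi|$ over its $2|\Gamma|$ pairs.

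### 2.2. Poisson functionals.

We use the Mecke formula [17, Ch. 4] and the Fock space identity [17, Ch. 18]. To state the latter, put $D_zG(\eta)=G(\eta+\delta_z)-G(\eta)$ and $g_k(z_1,\dots,z_k)=ED_{z_1}\cdots D_{z_k}G$. For square integrable $G$,
$$\operatorname{Var}G=\sum_{k\ge1}\frac{\lambda^k}{k!}\|g_k\|^2,\qquad E[GS_u]=\lambda\langle g_1,s_u\rangle .\tag{4}$$
Norms and inner products of kernels are taken in $L^2(m^k)$.

For a finite configuration $\zeta$, let $\zeta^{(k)}$ be the counting measure of its ordered $k$-tuples of distinct pairs. Expanding the differences gives, for almost every $\zeta$,
$$EG(\eta+\zeta)=EG+\sum_{k\ge1}\frac1{k!}\int g_k\,d\zeta^{(k)}.\tag{5}$$

The next lemma is a Poisson form of the variance inequality of [9].

**Lemma 2.1.** $I_{L,\lambda}(u)$ is nonincreasing in $\lambda$.

*Proof.* Let $\lambda<\lambda'$, and write the process at $\lambda'$ as an independent sum $\eta+\tilde\eta$. Let $G'$ be a function of its data. Then $G=E[G'|\eta]$ is a function of $\mathcal D(\eta)$ with the same kernels $g_k$. By (4), passing from $G'$ to $G$ multiplies the covariance with the score by $\lambda/\lambda'$, and the variance by at most $\lambda/\lambda'$. So the efficacy does not decrease. □

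### 2.3. Connection to the MK problem.

Infinitesimal MK maps are gradients. Write $u=\nabla f+w$ with $f$ periodic and $\operatorname{div}w=0$. Translations belong to the second term.

**Lemma 2.2.** As $L\to\infty$, $I_{L,\lambda}(u)=\|\nabla f\|^2+I_{L,\lambda}(w)+o(1)$, uniformly in $\lambda$.

*Proof.* For smooth $f$, the statistic $L\sum_Yf(y/L)-L\sum_Xf(x/L)$ is observed. It differs from $S_{\nabla f}$ by a Poisson sum with mean zero and terms $O(|\xi|^2/L)$. So the loss (3) at $\nabla f$ is $O(L^{-2})$. By density it tends to zero for all $f\in H^1$. The square root of the loss is a seminorm, so the losses at $u$ and $w$ differ by $o(1)$. □

## 3. Theoretical discussion: Threshold, loss of information, long cycles.

### 3.1. Sparse point-sets.

**Theorem 3.1 (No loss).** Let $\lambda<(8\pi)^{-d/2}$. There are $\varepsilon,C>0$, depending on $d$ and $\lambda$, such that
$$E\sum_\Gamma e^{\varepsilon(|\Gamma|+\ell(\Gamma))}\le CN.\tag{6}$$
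Moreover, $I_{L,\lambda}(u)\to\|u\|^2$ for every $u\in L^2$.

*Proof.* A candidate cycle consists of distinct pairs $z_1,\dots,z_k$ of $\eta$, in cyclic order, and vectors $\xi_i'$ with $x_{i+1}+\xi_i'=y_i$ in $\mathbb T$. Put $\varrho=\prod_i\varphi(\xi_i')/\varphi(\xi_i)$.

Let $\psi(\xi)=\varphi(\xi)^{1/2}e^{\varepsilon|\xi|}$. Since $(\int\varphi^{1/2})^2=(8\pi)^{d/2}$, we can choose $\varepsilon$ with $\lambda e^\varepsilon(\int\psi)^2<1$. Apply the Mecke formula, and bound one of the $2k$ periodized factors $\psi$ by its supremum. This gives
$$E\sum_{\text{candidates}}e^{\varepsilon(k+\ell)}\varrho^{1/2}\le CL^d\sum_{k\ge1}(\lambda e^\varepsilon)^k\Big(\int\psi\Big)^{2k-1}\le CN.\tag{7}$$
In any configuration containing all the pairs $(x_{i+1},\xi_i')$, we can replace them by the $z_i$. This map is injective and divides the posterior weight by $\varrho$. So, given $\eta$, a candidate is an error cycle with probability at most $\min(1,\varrho)\le\varrho^{1/2}$. This proves (6).

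Interchanging $\eta$ and $\eta'$ on any error cycle preserves their joint weight. Hence the cross terms vanish in $E(S_u(\eta)-S_u(\eta'))^2$, and
$$2E\operatorname{Var}(S_u|\mathcal D)=E\sum_\Gamma\Delta_\Gamma^2,\qquad \Delta_\Gamma=\sum_i\big(u(x_i/L)\cdot\xi_i-u(x_{i+1}/L)\cdot\xi_i'\big).$$
Let $u$ be smooth. The vector $\sum_i(\xi_i-\xi_i')$ lies in $L\mathbb Z^d$, so it vanishes when $\ell(\Gamma)<L$. In that case $|\Delta_\Gamma|\le C_u\ell(\Gamma)^2/L$. The same bound is trivial when $\ell(\Gamma)\ge L$. By (6), the loss is $O(L^{-2})$. Density completes the proof. □

**Remark 1.** The correspondence itself is not recoverable at any $\lambda>0$. With positive probability, a given unit cube contains both ends of exactly two pairs. Even if all other pairs are revealed, the two ways of matching these four points have comparable posterior weights. So every rule mismatches a positive expected fraction of the points.

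### 3.2. Dense point-sets.

A function of $\mathcal D$ cannot distinguish two configurations with the same ends. We turn this fact into linear constraints on its kernels.

**Definition 3.2.** An *exchange* is a couple $(\zeta^+,\zeta^-)$ of finite configurations with $\mathcal D(\zeta^+)=\mathcal D(\zeta^-)$. For a finite signed measure $\Lambda$ on exchanges, let $F_k$ and $\bar F_k$ be the densities with respect to $m^k$, when they exist, of
$$\int\big((\zeta^+)^{(k)}-(\zeta^-)^{(k)}\big)\,d\Lambda\qquad\text{and}\qquad\int\big((\zeta^+)^{(k)}+(\zeta^-)^{(k)}\big)\,d|\Lambda|.$$

**Lemma 3.3.** Suppose that $\sum_k\|\bar F_k\|^2/(k!\lambda^k)<\infty$. Then every square integrable function $G$ of $\mathcal D$ satisfies
$$\sum_{k\ge1}\frac1{k!}\langle g_k,F_k\rangle=0.\tag{8}$$

*Proof.* We have $G(\eta+\zeta^+)=G(\eta+\zeta^-)$. Take expectations, use (5), and integrate against $\Lambda$. Absolute convergence follows from (4) and the Cauchy–Schwarz inequality. □

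A *shear wave* is a field $w(x)=\cos(2\pi\nu\cdot x+\alpha)\,v/|v|$, where $\nu,v\in\mathbb Z^d$, $v$ is primitive and $\nu\cdot v=0$. Every divergence-free trigonometric polynomial is a finite linear combination of shear waves. Put $\kappa=1$ if $d\ge3$, and $\kappa=\log^3L$ if $d=2$.

**Lemma 3.4.** Let $w$ be a shear wave. For $L\ge L_0(w)$ there is a signed measure on exchanges, independent of $\lambda$, with the following properties.

1. $\|F_1-s_w\|=o(L^{d/2})$.
2. $\|\bar F_k\|^2\le k!\,C^k\kappa^{k-1}L^d$ for all $k\ge1$, where $C$ depends only on $d$.
3. If $d\ge3$, the restriction of $F_2(z,z')$ to $\{\max(|\xi|,|\xi'|,\operatorname{dist}(x,x'))>R\}$ has norm at most $\delta(R)L^{d/2}$. Here $\delta(R)$ is independent of $L$ and tends to zero as $R\to\infty$.

The proof is in Appendix B.

**Theorem 3.5 (Loss of information).** Let $w\in L^2$ be divergence-free.

1. If $d\ge3$, then $\limsup_{L\to\infty}I_{L,\lambda}(w)\le C\|w\|^2/\lambda$ for every $\lambda>0$.
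2. If $d=2$, $L\to\infty$ and $\lambda/\log^3L\to\infty$, then $I_{L,\lambda}(w)\to0$.

*Proof.* First let $w$ be a shear wave and $G=E[S_w|\mathcal D]$. Suppose that $\lambda\ge2C\kappa$, with $C$ from Lemma 3.4. By (4) and (8),
$$\|G\|^2=\lambda\langle g_1,s_w\rangle=\lambda\langle g_1,s_w-F_1\rangle-\lambda\sum_{k\ge2}\frac1{k!}\langle g_k,F_k\rangle.\tag{9}$$
The Cauchy–Schwarz inequality and (4) give
$$\|G\|\le\lambda^{1/2}\|s_w-F_1\|+\lambda\Big(\sum_{k\ge2}\frac{\|F_k\|^2}{k!\lambda^k}\Big)^{1/2}\le o(N^{1/2})+C(\kappa L^d)^{1/2}.$$
Thus $I_{L,\lambda}(w)\le o(1)+C\kappa/\lambda$, uniformly in $\lambda$. For smaller $\lambda$ this bound is trivial.

The form $I_{L,\lambda}$ is translation invariant, so distinct frequencies $\pm\nu$ are orthogonal for it. The divergence-free fields of one frequency have an $L^2$-orthogonal basis of at most $2d$ shear waves. This proves both statements for trigonometric polynomials. The general case follows from $I_{L,\lambda}\le\|\cdot\|^2$. □

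**Corollary 1 (Phase transition).** For $d\ge2$ there is $\lambda_c\in[(8\pi)^{-d/2},\infty]$ with the following properties.

- If $\lambda<\lambda_c$, then $I_{L,\lambda}(u)\to\|u\|^2$ for every $u$.
- If $\lambda>\lambda_c$, then $\liminf_LI_{L,\lambda}(w)<\|w\|^2$ for some divergence-free $w$.

For $d\ge3$, $\lambda_c$ is finite.

*Proof.* Let $\lambda_c$ be the supremum of those $\lambda$ for which the first conclusion holds. Apply Lemmas 2.1 and 2.2 and Theorems 3.1 and 3.5. □

### 3.3. Long cycles.

We first show that two unmatched points cannot be detected in dense data, however far apart they are.

**Lemma 3.6.** Let $d\ge3$ and $L\ge L_0(d)$. Let $\tilde x,\tilde y$ be standard Gaussian perturbations of two arbitrary points of $\mathbb T$, independent of each other and of $\eta$. The laws of $(X\cup\{\tilde x\},Y\cup\{\tilde y\})$ and $(X,Y)$ are within $C\lambda^{-1/2}$ in total variation.

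The proof is in Appendix A.

**Theorem 3.7 (Macroscopic error cycles).** If $d\ge3$, then
$$\liminf_{L\to\infty}\frac1{N^2}E\sum_\Gamma|\Gamma|^2\ge\frac12-C\lambda^{-1/4}.$$

*Proof.* We may assume $\lambda\ge1$. Let $\varphi_{xy}$ be the periodization of $\varphi$ evaluated at $y-x$, and let $Z(X,Y)$ be the permanent of $(\varphi_{xy})$. For $x\in X$ and $y\in Y$, put
$$W(x,y)=\lambda\,Z(X\setminus x,Y\setminus y)/Z(X,Y).$$
We first show that $W$ is seldom much smaller than one.

On $\{|X|=n\}$, in ordered coordinates, the data have density $e^{-N}\lambda^nZ/(n!)^2$. Hence, for $0\le h\le1$,
$$E\sum_{x,y}W(x,y)\,h(X\setminus x,Y\setminus y,x,y)=\lambda^2\iint Eh(X,Y,x,y)\,dx\,dy.$$
Without the factor $W$, the Mecke formula gives instead
$$\lambda^2\iint Eh(X\cup\{\tilde x\},Y\cup\{\tilde y\},x,y)\,dx\,dy+O(N),$$
where $\tilde x,\tilde y$ are the partners of $y,x$. The error term comes from the true pairs. Let $h$ be the indicator of $\{W<1\}$. By Lemma 3.6, for large $L$,
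$$E\sum_{x,y}(1-W(x,y))_+\le C\lambda^{-1/2}N^2.\tag{10}$$

Next we claim that
$$\lambda^{-2}\sum_{x\ne x',\,y\ne y'}\varphi_{xy}\varphi_{x'y'}W(x,y')W(x',y)\le2E\Big[\sum_\Gamma|\Gamma|^2\,\Big|\,\mathcal D\Big].\tag{11}$$
Let $M_1$ be a matching which omits exactly $x,y'$, and let $M_2$ omit exactly $x',y$. Their union consists of cycles and two paths. The path starting at $x$ enters $Y$ only through edges of $M_2$, so it cannot end at $y$. Therefore the edges $xy$ and $x'y'$ join the two paths into a single cycle.

Colour this cycle alternately, giving $xy$ the first colour, and keep the other colours. We obtain two perfect matchings and two marked edges on one of their cycles. The map preserves the product of the weights. It is injective, since the marked edges determine the old colours of the two paths. A cycle $\Gamma$ admits at most $2|\Gamma|^2$ markings, and (11) follows.

In (11), use $ab\ge1-(1-a)_+-(1-b)_+$ for $a,b\ge0$. By the Mecke formula for four distinct pairs, the term $1$ contributes at least $N^2$ in expectation.

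Put $r_x=\lambda^{-1}\sum_y\varphi_{xy}$ and $r_y=\lambda^{-1}\sum_x\varphi_{xy}$. Each of the other two terms contributes at most $E\sum_{x,y}r_xr_y(1-W(x,y))_+$. The kernel $\varphi_{xy}$ is bounded and has integral one, so the Mecke formula gives $E\sum_{x,y}r_x^2r_y^2\le CN^2$. By (10) and the Cauchy–Schwarz inequality, these contributions are at most $C\lambda^{-1/4}N^2$. □

The value $1/2$ is that of a uniformly random permutation.

## 4. Matching methods: Mass transport and kernel correlation.

### 4.1. The MK matching.

Suppose that the deformation is a translation $\theta\in\mathbb R^d$. With labelled data, its maximum likelihood estimate is the mean displacement. An MK matching is a configuration of pairs with the observed ends which minimizes the sum of squared displacements.

**Theorem 4.1.** Let $\lambda<(8\pi)^{-d/2}$ and $|\theta|\le\varepsilon$, with $\varepsilon$ from Theorem 3.1. Outside an event of probability at most $C_\lambda Ne^{-\varepsilon L/2}$, the mean displacement of the MK matching equals that of the true pairs.

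*Proof.* Write the true displacements as $\theta+\xi_i$ and those of the MK matching as $\theta+\xi_i'$. On each alternating cycle, optimality gives $\sum|\theta+\xi_i'|^2\le\sum|\theta+\xi_i|^2$. In the notation of (7), this implies $\varrho^{1/2}\ge e^{-\varepsilon\ell/2}$. By (7), all these cycles have $\ell<L$ outside an event of the stated probability. Each of them then satisfies $\sum\xi_i'=\sum\xi_i$. □

### 4.2. Kernel correlation.

Let $K\neq0$ be a radial Schwartz function, periodized on $\mathbb T$. Up to sign, the derivative in the direction $w$ of the kernel correlation between the two point-sets is
$$Q_K=\sum_{x\in X,\,y\in Y}w(x/L)\cdot\nabla K(y-x).$$

**Theorem 4.2.** Let $w$ be divergence-free with $\|w\|=1$. As $L\to\infty$, the efficacy of $Q_K$ has a limit $e_K(\lambda)$, and
$$e_K(\lambda)\le\frac{c_d}{c_d+\lambda},\qquad\sup_K\lim_{\lambda\to\infty}\lambda\,e_K(\lambda)=c_d.$$

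*Proof.* Put $f=\partial_1K$ and
$$a=\int\xi_1f\varphi,\qquad b=\int f^2\varphi,\qquad b'=\int f^2-\int(f*\varphi)^2.$$
Split $Q_K$ into a sum over single pairs $z$ and a sum over $z\ne z'$. The kernel of the second sum has integral zero in each variable, since $\int\nabla K=0$ and $\operatorname{div}w=0$. So that sum is orthogonal to all sums over single pairs. The Mecke formula, radial symmetry and the continuity of translations in $L^2$ give
$$E[Q_KS_w]=N(a+o(1)),\qquad\operatorname{Var}Q_K=N(b+\lambda b'+o(1)).$$
Thus $e_K=a^2/(b+\lambda b')$, and clearly $a^2\le b$. By Plancherel's theorem,
$$a=-\frac1{(2\pi)^d}\int p_1^2\hat Ke^{-|p|^2/2}dp,\qquad b'=\frac1{(2\pi)^d}\int p_1^2\hat K^2(1-e^{-|p|^2})\,dp.$$
Hence $a^2\le c_db'$. Equality is approached when $\hat K$ approximates $e^{-|p|^2/2}/(1-e^{-|p|^2})$ in the norm given by $b'$. □

**Remark 2.** The optimizing sequence can be taken to be the partial sums of the Gaussian densities with variances $1,3,5,\dots$. The single Gaussian $K=\varphi$ attains the fraction $\big((1-2^{-1-d/2})\zeta(1+d/2)\big)^{-1}$ of $c_d$, which is about $0.91$ for $d=3$.

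### 4.3. Optimality of kernel correlation.

We now show that no statistic does better in the dense limit.

**Theorem 4.3 (Exact asymptotics).** Let $d\ge3$ and let $w\in L^2$ be divergence-free. Then
$$\lim_{\lambda\to\infty}\liminf_{L\to\infty}\lambda I_{L,\lambda}(w)=\lim_{\lambda\to\infty}\limsup_{L\to\infty}\lambda I_{L,\lambda}(w)=c_d\|w\|^2.$$

Call a function of a pair *additive* if it has the form $a(x)+b(y)$. For $p\in(2\pi/L)\mathbb Z^d$, put $\rho_p=e^{-|p|^2/2}$. Let $P_\epsilon$ be the projection of $L^2(m)$ onto the $x$-frequencies $|p|\ge\epsilon$. Let $\Pi_\epsilon$ be the projection onto the additive functions with these frequencies. An orthonormal basis of the latter space is
$$\frac{e^{ip\cdot x}\pm e^{ip\cdot y}}{\sqrt{2L^d(1\pm\rho_p)}},\qquad|p|\ge\epsilon.\tag{12}$$
The change in $f(z_1)+f(z_2)$ when two pairs swap their second ends is
$$\mathcal Sf(x,\xi,\xi',t)=f(x,\xi)+f(x+t,\xi'-t)-f(x,\xi')-f(x+t,\xi-t).$$
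Let $\|\mathcal Sf\|_R$ be its Lebesgue $L^2$ norm over $x\in\mathbb T$ and $|\xi|,|\xi'|,|t|\le4R$.

**Lemma 4.4.** For $R\ge R_0(\epsilon)$ and $f\in L^2(m)$,
$$\|1_{|\xi|\le R}(P_\epsilon-\Pi_\epsilon)f\|\le C_{\epsilon,R}\|\mathcal Sf\|_R+\beta_{\epsilon,R}\|f\|.$$
The constants are independent of $L$, and $\beta_{\epsilon,R}\to0$ as $R\to\infty$.

The proof is in Appendix C.

*Proof of Theorem 4.3.* The lower bound is Theorem 4.2. By Theorem 3.5 and density, it suffices to prove the upper bound for a trigonometric polynomial $w$. Constants may now depend on $w$.

Add the signed measures of Lemma 3.4 for the shear waves composing $w$. Put $G=E[S_w|\mathcal D]$ and $H=\lambda g_2$. For large $\lambda$ and then large $L$, Theorem 3.5 and (4) give
$$\|G\|\le CL^{d/2},\qquad\|H\|\le\sqrt2\,\|G\|,\qquad\lambda\|g_3\|\le C\lambda^{-1/2}L^{d/2}.$$
Separating the term $k=2$ in (9), we obtain
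$$\|G\|^2=-\tfrac12\langle H,F_2\rangle+\big(O(\lambda^{-1/2})+o(1)\big)L^d.\tag{13}$$

*Step 1: only the additive part of $F_2$ matters.* The functional $D_{z'}G$ also depends only on $\mathcal D$. By (5), the expression $g_2(z_1,z')+g_2(z_2,z')+g_3(z_1,z_2,z')$ is unchanged when $z_1,z_2$ swap their second ends. Therefore, for large $L$,
$$\int\|\mathcal SH(\cdot,z')\|_R^2\,m(dz')\le C_R\lambda^2\|g_3\|^2\le C_R\lambda^{-1}L^d.\tag{14}$$

Suppose that a function on $\mathbb T$ is supported in a ball of radius $\epsilon^{-1/2}$, and that $L\ge1/\epsilon$. The Cauchy–Schwarz inequality, applied to each Fourier coefficient, shows that the frequencies $|p|<\epsilon$ carry at most a fraction $C\epsilon^{d/2}$ of its squared norm. With Lemma 3.4(3), this gives
$$\|((1-P_\epsilon)\otimes1)F_2\|\le C\big(\delta(\epsilon^{-1/2})+\epsilon^{d/4}\big)L^{d/2}.\tag{15}$$

Now use the decompositions
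$$1-\Pi_\epsilon\otimes\Pi_\epsilon=(1-\Pi_\epsilon)\otimes1+\Pi_\epsilon\otimes(1-\Pi_\epsilon),$$
$$1-\Pi_\epsilon=(1-P_\epsilon)+1_{|\xi|>R}(P_\epsilon-\Pi_\epsilon)+1_{|\xi|\le R}(P_\epsilon-\Pi_\epsilon).$$
Apply these operators to $H$ and take the inner product with $F_2$, noting that both kernels are symmetric. The three parts are controlled by (15), by Lemma 3.4(3), and by Lemma 4.4 with (14), respectively. We conclude that
$$L^{-d}\big|\langle H,F_2-(\Pi_\epsilon\otimes\Pi_\epsilon)F_2\rangle\big|\to0\tag{16}$$
as $L\to\infty$, $\lambda\to\infty$, $R\to\infty$ and $\epsilon\to0$, in this order.

*Step 2: the additive part is determined by $F_1$.* A bounded additive function has the same sum over $\zeta^+$ and $\zeta^-$. Multiplying this identity for two such functions $f,f'$ and separating the diagonal gives
$$\int(f\otimes f')F_2\,dm^2=-\int ff'F_1\,dm.$$
Hence $\|(\Pi_\epsilon\otimes\Pi_\epsilon)F_2\|=\mathcal N(F_1)$, where $\mathcal N(r)^2=\sum_{f,f'}|\int ff'r\,dm|^2$ and $f,f'$ run through (12).

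The measures $F_1m$ and $s_wm$ have zero marginals in $x$ and in $y$. For $s_w$ this uses $\operatorname{div}w=0$. For any $r$ with this property, put $\hat r(p,q)=L^{-d}\int e^{ip\cdot x+iq\cdot y}r\,dm$. Then
$$\mathcal N(r)^2=\sum_{|p|,|q|\ge\epsilon}\ \sum_{\sigma,\sigma'=\pm1}\frac{|\sigma'\hat r(p,q)+\sigma\hat r(q,p)|^2}{4(1+\sigma\rho_p)(1+\sigma'\rho_q)}.\tag{17}$$
Parseval's identity on $\mathbb T^2$ gives $\mathcal N(r)\le C_\epsilon\|r\|$. By Lemma 3.4(1), $\mathcal N(F_1)=\mathcal N(s_w)+o(L^{d/2})$.

Write $w=\sum_\nu w_\nu e^{2\pi i\nu\cdot x}$. The coefficient $\hat s_w(p,q)$ vanishes unless $p+q=-2\pi\nu/L$ for one of these finitely many $\nu$. In that case
$$\hat s_w(p,q)=i(w_\nu\cdot q)\rho_q,\qquad\hat s_w(q,p)=-i(w_\nu\cdot q)\rho_p.$$
So (17) is a Riemann sum, and
$$\lim_{L\to\infty}\frac{\mathcal N(s_w)^2}{L^d}=\sum_\nu\frac2{(2\pi)^d}\int_{|q|\ge\epsilon}\frac{|w_\nu\cdot q|^2\,dq}{e^{|q|^2}-1}\le2c_d\|w\|^2.$$

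*Step 3: conclusion.* Put $J=L^{-d}\|G\|^2=\lambda I_{L,\lambda}(w)$. Equations (13) and (16), Step 2 and the bound $\|H\|\le\sqrt2\|G\|$ give $J\le(c_dJ)^{1/2}\|w\|$, up to an error that vanishes in the iterated limit. This is the upper bound. □

**Remark 3.** Independent outliers and random deletions cannot increase Fisher information, so the upper bounds persist in their presence. Theorems 3.1 and 4.1, on the other hand, use that every point has a partner.

We have not proved that $\lambda_c<\infty$ for $d=2$, or that long cycles appear exactly at $\lambda_c$. All the information statements are local in the deformation, and the alpha divergence model at intermediate kernel scales is not analyzed.

## Appendix A. Random paths and the proof of Lemma 3.6.

For $a\in\mathbb Z^d$, let $Q_a=a+[0,1)^d$ be the *cell* $a$. For $x,y\in\mathbb R^d$, let $[x,y]$ denote the pair $(x\bmod L,\,y-x)$. Let $\mu_{ab}$ be its law when $x,y$ are independent and uniform in $Q_a,Q_b$.

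Given $P,P'\in\mathbb R^d$ with $|P'-P|\ge1$, put $n=\lceil2|P'-P|\rceil$ and $\chi(t)=(1-|t|)_+$. Define
$$B(t)=\frac18\sum_{j\ge0}\sum_{i\in\mathbb Z}\frac{2^j}{(j+1)^2}\,\chi(2^{-j}t-i)\,U_{ji}.$$
Only the terms supported in $[0,n]$ are kept. The $U_{ji}$ are independent and uniform in the unit ball of $(P'-P)^\perp$. The function $B$ is $\frac12$-Lipschitz, vanishes at $0$ and $n$, and satisfies $|B|\le Cn/\log^2n$.

For $t=0,\dots,n$, let $\gamma_t$ be the cell containing $P+(t/n)(P'-P)+B(t)$. Then $|\gamma_{t+1}-\gamma_t|_\infty\le1$, and each cell is visited at most $C$ times. Call a set of cells *thin* if every hyperplane orthogonal to $P'-P$ meets at most $C$ of them. The range of $\gamma$ is thin.

Put $\omega(r)=\big(\log^2(r+8)/(r+8)\big)^{d-1}$. This function is decreasing, and $\sum_{r\le n}\omega(r)\le C\kappa$ for $n\le L^2$.

**Lemma A.1.** Let $A$ be a fixed thin set, and let $\mathcal T$ be a set of times. Given $(\gamma_{t'})_{t'\in\mathcal T}$, the probability that $\gamma_t\in A$ is at most $C\omega(\operatorname{dist}(t,\mathcal T\cup\{0,n\}))$. Consequently, for $n\le L^2$, the number $V$ of visits of $\gamma$ to $A$ satisfies
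$$EV\le C\kappa,\qquad E\binom Vk\le(C\kappa)^{k-1}EV.\tag{18}$$

*Proof.* Let $r$ be the distance in question. We may assume $r\ge2$. Choose $j$ with $r/4<2^j\le r/2$, and let $i$ be an integer nearest to $2^{-j}t$. The term containing $U_{ji}$ is present in $B$ and vanishes on $\mathcal T$. Given all the other coefficients, $B(t)$ is therefore uniform in a $(d-1)$-dimensional ball of radius at least $cr/\log^2r$. Thinness gives the first statement.

For (18), apply it successively to $t_1<\dots<t_k$. The time $t_i$, $i\ge2$, contributes the factor $C\omega(\min(t_i-t_{i-1},n-t_i))$, whose sum over $t_i$ is at most $C\kappa$. □

Suppose that, given $\gamma$, a configuration $\zeta$ consists of independent pairs with laws $\mu_{\gamma_tb_t}$, where $|b_t-\gamma_t|_\infty\le1$. Each of these laws has density at most $C1_{x\in Q_{\gamma_t}}$ with respect to $m$. So $E[\zeta^{(k)}|\gamma]$ has density at most
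$$\Phi_{k,\gamma}=C^k\sum_{t_1,\dots,t_k\text{ distinct}}\ \prod_{i=1}^k1_{x_i\in Q_{\gamma_{t_i}}}.$$
Let $\gamma'$ be a path visiting each cell of $\mathbb T$ at most $C$ times, and let $V$ count the visits of $\gamma$ to its range in $\mathbb T$. Then
$$\langle\Phi_{k,\gamma},\Phi_{k,\gamma'}\rangle\le C^kk!\binom Vk.\tag{19}$$

*Proof of Lemma 3.6.* We may assume that $\lambda$ is large. Suppose that $\zeta$ is independent of $\eta$ and that $E\zeta^{(k)}$ has density $\Phi_k$. By (4) and (5), applied to indicators, the total variation distance between $\eta+\zeta$ and $\eta$ is at most
$$\Big(\sum_{k\ge1}\frac{\|\Phi_k\|^2}{k!\lambda^k}\Big)^{1/2}.\tag{20}$$

Choose nearest lifts $P,P'$ of the centres of $\tilde x,\tilde y$. If necessary, move $P'$ by a bounded amount so that $|P'-P|\ge1$. For large $L$, all paths $\gamma$ lie in a region which embeds in $\mathbb T$. Take independent uniform points $x_t,y_t\in Q_{\gamma_t}$, and put
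$$\zeta^-=\{[x_t,y_t]\}_{t=0}^n,\qquad\zeta^+=\{[\tilde x,y_0]\}\cup\{[x_t,y_{t+1}]\}_{t=0}^{n-1}\cup\{[x_n,\tilde y]\}.$$
The data of $\zeta^+$ are those of $\zeta^-$ together with $\tilde x$ and $\tilde y$.

For $\zeta^-$ and for the middle part of $\zeta^+$, apply (18) and (19) with an independent copy $\gamma'$. This gives $\|\Phi_k\|^2\le k!C^k$. The two end pairs of $\zeta^+$ are independent of each other and of the middle part. Their densities are bounded in $L^2(m)$, because $\int\varphi(x-a)^2\varphi(x-b)^{-1}dx=e^{|a-b|^2}$.

By (20), both $\eta+\zeta^+$ and $\eta+\zeta^-$ are within $C\lambda^{-1/2}$ of $\eta$. Since $\zeta^-$ is independent of $(\tilde x,\tilde y)$, the lemma follows. □

## Appendix B. Proof of Lemma 3.4.

Let $a_0,\dots,a_n$ be cells with $a_n\equiv a_0\pmod L$. Take independent uniform points $x_t,y_t\in Q_{a_t}$ for $t<n$, and put $y_n=y_0+a_n-a_0$. The *cyclic exchange* along this sequence is
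$$\zeta^+=\{[x_t,y_{t+1}]\}_{t<n},\qquad\zeta^-=\{[x_t,y_t]\}_{t<n}.$$
Within each configuration the pairs are independent.

Write $h(a)=\cos(2\pi\nu\cdot a/L+\alpha)$. The signed measure is a sum of three families. The first carries the net flow of $w$, and the other two correct $F_1$ locally. Every $o(1)$ below is uniform over the cells.

*Step 1: long exchanges.* Let $\gamma$ be the path of Appendix A from $0$ to $Lv$, so that $n\le3L|v|$. For each $a\in(\mathbb Z/L\mathbb Z)^d$, give the weight $h(a)/(L|v|)$ to the law of the cyclic exchange along $\gamma+a$. Denote the resulting kernels by $F_k^{\rm long}$.

Let $\gamma'$ be an independent copy of $\gamma$. The lifts to $\mathbb R^d$ of a translate of $\gamma'$ are thin periodic paths. They stay within $o(L)$ of parallel lines which are at least $c_vL$ apart. For large $L$, at most one of them can be reached by $\gamma+a$. So (18) applies on $\mathbb T$, with constants independent of $v$.

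The sum of $EV$ over all translates of $\gamma'$ is at most $Cn^2$. By (19),
$$\|\bar F_k^{\rm long}\|^2\le(L|v|)^{-2}\,C^kk!\,\kappa^{k-1}n^2L^d\le k!\,C^k\kappa^{k-1}L^d.$$

For property 3, note that these pairs have bounded $\xi$. Two points at distance greater than $R$ belong to times $t_1,t_2$ whose distance $\Delta$ modulo $n$ is at least $R-C$. One of these times is at distance at least $\Delta/2$ from $\{0,n\}$. By Lemma A.1, the probability of a visit at both times is at most $C\omega(\Delta/2)$ times the sum of the two single probabilities. So the squared norm in question is at most $CL^d\sum_{\Delta\ge R-C}\omega(\Delta/2)$. This series converges when $d\ge3$.

Since $\nu\cdot v=0$, we have $\nu\cdot\gamma_t=o(L)$, and hence $h(b-\gamma_t)=h(b)+o(1)$. It follows that
$$F_1^{\rm long}m=\sum_b\sum_{|j|_\infty\le1}\big(h(b)\pi_j+o(1)\big)\mu_{b,b+j},\qquad|\pi_j|\le C,\qquad\sum_jj\pi_j=\frac v{|v|}.\tag{21}$$
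For $j\ne0$, the number $L|v|\pi_j$ is the expected number of steps of $\gamma$ equal to $j$.

*Step 2: short exchanges.* Put $r=s_w-F_1^{\rm long}$. Then $|r|\le C(1+|\xi|)$, and $rm$ has zero marginals in $x$ and $y$. Let $r_{a,j}$ be the mass of $rm$ on the pairs from $Q_a$ to $Q_{a+j}$, where $j\in\mathbb Z^d$.

For $x$ uniform in $Q_0$, the index of the cell containing $x+\xi$ has mean $\xi$. Together with (21), this gives
$$r_{a,j}=h(a)\beta_j+o(1)e^{-c|j|^2},\qquad|\beta_j|\le Ce^{-c|j|^2},\qquad\sum_jj\beta_j=0.\tag{22}$$

For each $j$, fix a shortest nearest-neighbour path from $j$ to $0$. Given a pair $z$ from $Q_a$ to $Q_{a+j}$, form the following sequence of cells: first $a$, then this path translated by $a$, then $a$ once more. Take the cyclic exchange along it, with $[x_0,y_1]=z$ prescribed. Integrate its law against $r(z)m(dz)$.

The pairs $[x_0,y_0]$ and $[x_1,y_1]$ of $\zeta^-$ each depend on only one end of $z$. Their contributions to the first kernel vanish, because the marginals of $rm$ do. So the first kernel of this family, multiplied by $m$, has the form
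$$rm+\sum_{|b-b'|\le1}J_{bb'}\mu_{bb'},\qquad|J_{bb'}|\le C.$$
The path from $j$ to $0$ makes $-j_i$ net steps in the coordinate direction $e_i$. By (22),
$$J_{b,b+e_i}-J_{b+e_i,b}=-h(b)\sum_jj_i\beta_j+o(1)=o(1).\tag{23}$$

We next bound the kernels of this family. Fix $a$ and $j$. The exchanges concerned have $M\le C(1+|j|)$ pairs on each side.

- In $\zeta^+$, the pair $z$ is independent of the others. On the given cells, $r$ has $L^1(m)$ and $L^2(m)$ norms at most $Ce^{-c|j|^2}$.
- In $\zeta^-$, we use $|r|m\le Ce^{-c|j|^2}\mu_{a,a+j}$ on those cells. After this replacement all pairs are independent, with bounded densities.

The contribution to $\bar F_k$ therefore has norm at most $M!\,C^Me^{-c|j|^2}\le Ce^{-c|j|^2/2}$, for every $k$. For fixed $j$, at most $M$ values of $a$ contribute at a given $k$-tuple. Summing over $a$, and then over $j$, gives a norm at most $CL^{d/2}$. Only $|j|\ge cR-C$ contributes to the region in property 3. So this family satisfies properties 2 and 3.

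*Step 3: swaps.* For each $b$ and $i$, add the cyclic exchange along $b,b+e_i,b$ with weight $-J_{b+e_i,b}$. These weights are bounded, so properties 2 and 3 hold again.

For the sum of the three families,
$$F_1m=s_wm+\sum_{|b-b'|\le1}J'_{bb'}\mu_{bb'},$$
where $J'_{bb'}=o(1)$ for $b\ne b'$ by (23). The $x$-marginals of $F_1m$ and $s_wm$ vanish, so $J'_{bb}=o(1)$ as well. This is property 1. □

## Appendix C. Proof of Lemma 4.4.

By Parseval's identity in $x$, it suffices to treat $f=e^{ip\cdot x}g(\xi)$, uniformly in $|p|\ge\epsilon$. Put $T_tg(\xi)=e^{ip\cdot t}g(\xi-t)$. Then
$$e^{-ip\cdot x}\mathcal Sf=(1-T_t)g(\xi)-(1-T_t)g(\xi').$$
Let $\delta$ be the $L^2$ norm of the right side over $|\xi|,|\xi'|,|t|\le4R$. We write $O(\delta)$ for a function whose $L^2$ norm on the indicated range is at most $C_{\epsilon,R}\delta$.

Averaging over $\xi'$ gives $(1-T_t)g(\xi)=c(t)+O(\delta)$ for some function $c(t)$. The operators $T_t$ commute, so for $|t|,|t'|\le2R$,
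$$(1-e^{ip\cdot t'})c(t)-(1-e^{ip\cdot t})c(t')=O(\delta).$$
The mean of $1-e^{ip\cdot t'}$ over this ball is at least $c_\epsilon>0$. Averaging over $t'$ gives $c(t)=a(1-e^{ip\cdot t})+O(\delta)$ for a constant $a$.

Hence $\tilde g(\xi)=e^{-ip\cdot\xi}(g(\xi)-a)$ satisfies $\tilde g(\xi)-\tilde g(\xi-t)=O(\delta)$ for $|\xi|\le R$ and $|t|\le2R$. So on $\{|\xi|\le R\}$ it is within $O(\delta)$ of its mean $b$. We have shown that
$$g=g_0+e,\qquad g_0=a+be^{ip\cdot\xi},\qquad\|1_{|\xi|\le R}\,e\|\le C_{\epsilon,R}\delta,$$
where norms are now taken in $L^2(\varphi)$.

Let $\Pi$ be the projection onto the span of $1$ and $e^{ip\cdot\xi}$. The Gram matrix of these functions has eigenvalues $1\pm\rho_p$, so unit vectors of their span are bounded pointwise by $C_\epsilon$. Therefore $\beta=\sup_{|p|\ge\epsilon}\|1_{|\xi|>R}\Pi\|$ tends to zero as $R\to\infty$.

When $\beta\le\frac12$, we have $\|g_0\|\le2\|1_{|\xi|\le R}\,g_0\|$, and so $\|e\|\le3\|g\|+2\|1_{|\xi|\le R}\,e\|$. Since $(1-\Pi)g=(1-\Pi)e$,
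$$\|1_{|\xi|\le R}(1-\Pi)g\|\le2\|1_{|\xi|\le R}\,e\|+\beta\|e\|\le C_{\epsilon,R}\delta+3\beta\|g\|.\qquad\square$$
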